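# Comparing Few to Misrank Many: Lower Bounds for Bounded Estimators on D-Optimal Ranking Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning to rank items with $d$ features from $T$ Plackett-Luce rankings of $K$-subsets chosen by a D-optimal design. Thekumparampil et al. (2024) fit a maximum likelihood estimate (MLE) of norm at most $1$. They bound its mean squared prediction error by $\tilde O(K^4d^2/T)$, expect that $d^2$ can be reduced to $d$, and state an exponential bound on its ranking loss. We show that the norm bound prevents both. Consider all methods that query the support of the design, ignore the remaining items, and return an estimate of norm at most $B\ge1$. For $T\gtrsim d\log^2(KT)$, their minimax error is

$$\Theta\Big(\min\Big\{1,\ \frac{d}{KT}\Big(1+\frac{d}{B^2}\Big)\Big\}\Big).$$

The MLE attains this rate at $B=1$. Moreover, any such method with small worst-case error and $B^2\ll d$ ranks almost all items backwards on some instance with gaps of order $d/(B\sqrt{KT})$. This refutes the ranking loss bound when $d/K$ is large. For the same range of $T$, we recover an exponential bound, with an optimal exponent, by repeating queries and using an unbounded estimator.

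## 1 Introduction

Human comparisons are expensive, so it matters which ones are collected. Thekumparampil et al. [15] rank a large pool of items by showing annotators $K$ items at a time. They choose the subsets by a D-optimal design and fit a Plackett-Luce (PL) model of bounded norm. They leave two statistical questions open. Can the $d^2$ in their prediction error bound be replaced by $d$? Is their ranking loss bound nearly optimal? They expect both answers to be yes. In this work, we settle both questions.

The obstacle comes from combining the design with the norm bound. The design queries extreme items, and the estimate is extrapolated to all others. Suppose that many feature directions are measured weakly. An unbiased estimate is then long, because noise accumulates over these directions. A bounded estimate must shrink them. If it leaves the well-measured directions intact, it misorders the items for which the two kinds of directions disagree.

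We make the following contributions:

**(1)** We lower bound the prediction error of every method that sees only the support of the design and returns an estimate of norm at most $B$ (Theorem 4). The bound is tight for all $K$ and $B\ge1$ when $T\gtrsim d\log^2(KT)$ (Theorem 10).

**(2)** We show that the MLE in the unit ball has expected error $O(d^2/(KT))$ when $T\gtrsim d\log(KT)$ (Theorem 9). The rate of [15] can thus be improved by $K^5$, and not at all in $d$.

**(3)** We show that every accurate method in this class with $B^2\ll d$ reverses the ranking on some instance (Theorem 5). For the method of [15], the expected ranking loss can be $0.99$ while the stated bound is close to $0$ (Corollary 6). Removing the norm constraint does not repair the MLE, already for $K=2$ (Proposition 7).

**(4)** We repair the ranking loss bound with an unbounded estimator and repeated queries, for $T\gtrsim d\log^2(KT)$. The exponent has order $T\Delta^2\min\{1,K/d\}$ at gap $\Delta$ (Theorem 10). No adaptive algorithm has a better worst-case exponent (Proposition 11).

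**Related work:** There are two relevant lines of work. The first is optimal design for rankings. The analysis in [15] builds on Mukherjee et al. [12], whose published ranking loss bound has an additional term $+d$ in the exponent. We show that such a term is necessary in the model of [15]. The second is pointwise estimation in logistic models. Jun et al. [5] remark that regularization costs a factor $\sqrt d$ in their confidence bound, and Mason et al. [11] sketch why the bias of the MLE matters when $T\ll d^2$. These works concern particular estimators and binary feedback. Our main lower bounds hold for all bounded estimators in the above class and all $K$. Appendix A gives more detail.

Section 2 defines the problem. Section 3 contains the lower bounds, and Section 4 shows that they are tight. We conclude in Section 5.

## 2 Setting

We write $\|x\|_A=\sqrt{x^\top Ax}$, and $\operatorname{avg}$ for the average over all $\binom N2$ pairs of items. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d\ge2$ and $K\ge2$.

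An *instance* consists of $N\ge K$ items with features $\|x_j\|\le1$ and a parameter $\|\theta_*\|\le1$. Items may have equal features. The differences $z_{jk}=x_j-x_k$ span $\mathbb R^d$. Item $j$ has mean reward $x_j^\top\theta_*$, and the *gap* of a pair is $\Delta_{jk}=|z_{jk}^\top\theta_*|$.

A query is a $K$-subset $S$, and the response is a PL ranking of $S$. Equivalently, each $j\in S$ receives an independent exponential *clock* with rate $\exp(x_j^\top\theta_*)$, and the items are sorted by increasing clock value.

An estimate $\hat\theta$ has *prediction error*

$$\mathrm{Err}=\operatorname{avg}\,\big(z_{jk}^\top(\hat\theta-\theta_*)\big)^2 .$$

Its *ranking loss* $R$ is the fraction of pairs that have a positive gap and are not ordered correctly by $\hat\theta$.

Let $\bar x_S$ be the mean feature vector in $S$, and define

$$Q_S=\frac1K\sum_{j<k\in S}z_{jk}z_{jk}^\top=\sum_{j\in S}(x_j-\bar x_S)(x_j-\bar x_S)^\top .$$

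A *D-optimal design* $\pi_*$ maximizes $\log\det\sum_S\pi(S)Q_S$ over distributions $\pi$ on $K$-subsets. Write $V=\sum_S\pi_*(S)Q_S$. The matrix Kiefer-Wolfowitz theorem [12, Theorem 1] gives

$$\operatorname{tr}(V^{-1}Q_S)\le d\quad\text{for all }S. \tag{1}$$

Equality holds on the support of $\pi_*$, because the left side has $\pi_*$-average $d$.

The method of [15] samples $T$ subsets independently from $\pi_*$ and maximizes the likelihood. Its analysis assumes $\|\hat\theta\|\le1$, so we maximize over the unit ball and call the method the *constrained MLE*. Propositions 1 and 2 of [15] state that

$$\mathrm{Err}=\tilde O\big(K^4d^2\log(1/\delta)/T\big)\quad\text{with probability }1-\delta, \tag{2}$$

$$\mathbb ER\le2\operatorname{avg}\,\exp\big[-\kappa^2T\Delta_{jk}^2/(2d)\big], \tag{3}$$

where $\kappa>0$ is a constant. The exponent in (3) is printed there with $z_{jk}^2$, which the accompanying text describes as the squared gap.

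Our lower bounds apply to a larger class of methods.

**Definition 1.** A *design-based method of radius* $B\in[1,\infty]$ receives $\pi_*$ and the features of the items in its support. It makes at most $T$ queries from this support, possibly adaptively and at random, and returns $\hat\theta$ with $\|\hat\theta\|\le B$. Its *worst-case error* $\mathrm{Err}_{\max}$ is the supremum of $\mathbb E\,\mathrm{Err}$ over all instances and their D-optimal designs, for given $d,K,T$.

We use two standard facts [6, Chapters 14 and 15]. Suppose that the reward of item $j$ differs by $\epsilon_j\in[-1,1]$ between two parameters. Its clocks then have KL divergence $e^{\epsilon_j}-1-\epsilon_j\le\epsilon_j^2$. Let $T_j$ count the queries containing $j$. By the chain rule and data processing, the laws $\mathbb P,\mathbb P'$ of the observations satisfy the first inequality below. The second is the Bretagnolle-Huber inequality, valid for any event $E$:

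$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_j\epsilon_j^2\,\mathbb ET_j,\qquad \mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}. \tag{4}$$

## 3 Lower Bounds for Learning to Rank

### 3.1 Hard Instances

Fix an invertible matrix $X$ and a vector $w=Xv$ with $\|v\|^2\le2$. Our instances have two kinds of items:

- The *base items* are $\lceil K/2\rceil$ copies of each vector $\pm Xe_1,\dots,\pm Xe_d$. There are $N_0=2d\lceil K/2\rceil$ of them.
- The *test items* are $\frac{a}{3n}w$ for $a=1,\dots,n$.

**Lemma 2.** *The D-optimal designs of this instance are exactly those of the base items alone. For $K=2$, the unique one is uniform on the pairs $\{Xe_i,-Xe_i\}$.*

*Proof.* D-optimality is invariant under invertible linear maps, so let $X=I$. We have

$$\operatorname{tr}Q_S=\sum_{j\in S}\|x_j\|^2-\frac1K\Big\|\sum_{j\in S}x_j\Big\|^2 .$$

Put $q=K$ for even $K$, and $q=K-1/K$ for odd $K$. A set of base items has $\operatorname{tr}Q_S\le q$, because for odd $K$ its sum is a nonzero integer vector. A set containing a test item has $\operatorname{tr}Q_S\le K-7/9<q$.

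By the AM-GM inequality, every design has determinant at most $(q/d)^d$, and the inequality is strict if the design uses a test item. The bound is attained by choosing $i$ uniformly and querying $\lceil K/2\rceil$ copies of $e_i$ with $\lfloor K/2\rfloor$ copies of $-e_i$. For $K=2$, equality forces antipodal pairs with equal weights. ∎

From now on, fix any D-optimal design of the base items. Then **the law of $\hat\theta$ does not depend on $w$ or $n$**.

The mean of $(a-b)^2$ over pairs of distinct indices is $n(n+1)/6$. When $n\ge N_0$, at least a fifth of all pairs consist of two test items. Therefore

$$\mathrm{Err}\ge\tfrac1{270}\big(w^\top(\hat\theta-\theta_*)\big)^2\qquad\text{for }n\ge N_0. \tag{5}$$

For $B<\infty$, we take one strong direction and $d-1$ weak ones:

$$X=\operatorname{diag}(1,s,\dots,s),\qquad s=\min\Big\{\frac12,\ \frac{d-1}{23B\sqrt{KT}}\Big\}. \tag{6}$$

All items then lie in the unit ball. The next lemma says that a bounded estimate misses most of the weak part of $\theta_*$.

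**Lemma 3.** *For every design-based method of radius $B<\infty$, there is $u\in\{\pm(d-1)^{-1/2}\}^{d-1}$ such that, under (6) and $\theta_*=\frac12(1,u)$,*

$$\mathbb P\big((0,u)^\top\hat\theta\ge\tfrac1{16}\big)\le\exp\Big[-\frac{d-1}{2048B^2}\Big].$$

*Proof.* Let $E_u$ be this event. Let $\mathbb P_u$ and $\mathbb P_0$ be the joint laws of the clocks and the method's choices under $\frac12(1,u)$ and $\frac12(1,0)$, respectively. The reward of each base item differs between them by at most $\epsilon=s/(2\sqrt{d-1})\le1/4$.

If a reward is shifted by $t$ with $|t|\le1/4$, the likelihood ratio of its clock has second moment

$$\frac1{1-(1-e^{-t})^2}\le e^{2t^2}.$$

There are at most $KT$ clocks. Conditioning on one query at a time gives $\mathbb E_0(d\mathbb P_u/d\mathbb P_0)^2\le e^{2KT\epsilon^2}$. By the Cauchy-Schwarz inequality and (6),

$$\mathbb P_u(E_u)\le\mathbb P_0(E_u)^{1/2}e^{KT\epsilon^2}\le\mathbb P_0(E_u)^{1/2}\exp\Big[\frac{d-1}{2048B^2}\Big].$$

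Now draw $u$ uniformly. Under $\mathbb P_0$, the estimate is independent of $u$ and has norm at most $B$. Hoeffding's inequality bounds the average of $\mathbb P_0(E_u)$ by $\exp[-(d-1)/(512B^2)]$. By Jensen's inequality, the claimed bound holds on average over $u$, and hence for some $u$. ∎

### 3.2 Prediction Error

**Theorem 4.** *Consider any design-based method of radius $B$ and any $T\ge1$.*

*(a) If $B<\infty$, there is an instance with $O(dK)$ items on which, with probability at least $1-e^{-cd/B^2}$,*

$$\mathrm{Err}\ge c\min\Big\{1,\frac{d^2}{B^2KT}\Big\}.$$

*(b) For every $B\in[1,\infty]$,*

$$\mathrm{Err}_{\max}\ge c\min\Big\{1,\frac d{KT}\Big(1+\frac d{B^2}\Big)\Big\}.$$

*Proof.* (a) Take $u$ from Lemma 3, $w=(0,su)$, and $n=N_0$. Then $w^\top\theta_*=s/2$, while $w^\top\hat\theta<s/16$ outside $E_u$. Apply (5).

(b) If $B^2\le d$, this follows from (a). Otherwise it suffices to prove the bound $c\epsilon^2$, where $\epsilon^2=\min\{1,d/(KT)\}$.

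Take $X=I$. Under $\theta_*=0$, there is a coordinate $i$ whose items $\pm e_i$ appear at most $KT/d$ times in expectation. By (4), the laws under $\theta_*=0$ and $\theta_*=\epsilon e_i$ have divergence at most $1$. So under one of them, the $i$-th coordinate of $\hat\theta$ has error at least $\epsilon/2$ with probability at least $1/(4e)$. Apply (5) with $w=e_i$ and $n=N_0$. ∎

At $B=1$, Theorem 4 shows that no sharper analysis can replace the $d^2$ in (2) by $d$. No other design-based estimator in the unit ball can do so either. For large $T$, the rate $d/(KT)$ requires a radius of order $\sqrt d$, even though $\|\theta_*\|\le1$.

The choice of design matters here. Let $K=2$, and run the same constrained MLE on uniformly random pairs. Empirical risk minimization over a compact convex set has expected excess risk $O(\rho^2d/(\alpha T))$ when the loss is $\rho$-Lipschitz and $\alpha$-strongly convex in the linear prediction [2]. Under uniform sampling, the excess logistic risk is at least $c\,\mathrm{Err}$, so $\mathbb E\,\mathrm{Err}=O(d/T)$ on every instance. Thus, for $K=2$ and $T\ge d^2$, the worst-case error under D-optimal sampling exceeds that under uniform sampling by a factor $\Omega(d)$.

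### 3.3 Ranking Loss

Rescaling an estimate does not change its ranking, so a norm bound alone cannot cause ranking errors. They become unavoidable when the estimate must also predict well.

**Theorem 5.** *Consider any design-based method of radius $B<\infty$, and let $s$ be as in (6). For every $n$, there is an instance with $N_0=O(dK)$ base items and $n$ test items such that:*

- *the test items have mean rewards $as/(12n)$, for $a=1,\dots,n$;*
- *with probability at least $1-C\,\mathrm{Err}_{\max}-e^{-cd/B^2}$, the method ranks all test items in exactly the reverse order.*

*Proof.* Take $u$ and $\theta_*$ from Lemma 3. First consider the instance with $w=e_1$ and $N_0$ test items. By (5), we have $\mathbb E(\hat\theta_1-\frac12)^2\le270\,\mathrm{Err}_{\max}$, so

$$\mathbb P(\hat\theta_1<\tfrac14)\le C\,\mathrm{Err}_{\max}.$$

The law of $\hat\theta$ does not depend on the test items. So this bound also holds for $n$ test items in the direction $w=s(-\frac12,u)$, which satisfies $\|X^{-1}w\|^2\le2$.

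For this direction, $w^\top\theta_*=s/4$, which gives the stated rewards. If $\hat\theta_1\ge\frac14$ and $E_u$ does not occur, then

$$w^\top\hat\theta<s\big(-\tfrac18+\tfrac1{16}\big)<0 .$$

The test items are increasing positive multiples of $w$, so their order is reversed. ∎

**Corollary 6.** *Let $d\ge C$ and $T\ge C(d^2/K+d\log(KT))$. There is an instance with $O(dK)$ items on which the constrained MLE has $\mathbb ER\ge0.99$, while the right side of (3) is at most*

$$0.01+\frac C\kappa\sqrt{K/d}.$$

*Hence (3) is false for every fixed $\kappa>0$ once $d/K$ is large enough.*

*Proof.* Theorem 9 below gives $\mathrm{Err}_{\max}\le Cd^2/(KT)$. Apply Theorem 5 with $B=1$ and $n=1000N_0$. For large enough constants in the hypotheses, the reversal has probability at least $0.995$. At most a fraction $0.002$ of the pairs involve a base item, so $\mathbb ER\ge0.99$.

Here $s=(d-1)/(23\sqrt{KT})$. Two test items whose indices differ by $r$ therefore have exponent at least $\beta r^2/n^2$ in (3), where $\beta=c\kappa^2d/K$. There are at most $n$ such pairs for each $r$. The average over test pairs is thus at most

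$$\frac2{n-1}\sum_{r\ge1}e^{-\beta r^2/n^2}\le\frac C{\sqrt\beta}.$$

The other pairs contribute at most $0.004$ to the right side of (3). ∎

When $KT$ is a large constant multiple of $d^2$, the reversed items span a reward range of constant length. The failure is therefore not caused by near ties. The proof also shows that, for fixed $K$ and $\kappa$, adding a term to the exponent in (3) can give a valid bound only if that term is $\Omega(d)$.

Some base items have equal rewards, while [15] takes all rewards to be distinct. For $K=2$, the features are distinct, and an arbitrarily small perturbation of $\theta_*$ removes all ties. The design is unchanged and the law of the feedback is continuous in $\theta_*$, so the counterexample persists.

### 3.4 Removing the Constraint

The obvious remedy is to maximize the likelihood over all of $\mathbb R^d$. This also fails, because small biases in the $d$ queried directions add up along a test direction. Mason et al. [11] sketched this effect for logistic bandits. We turn their idea into a ranking instance.

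**Proposition 7.** *Let $K=2$, let $d$ be even, and let $T\ge Cd\log d$. For every $n$, there is an instance with $2d$ base items and $n$ test items with mean rewards*

$$\frac{a}{4800\,n}\min\{1,d^{3/2}/T\},\qquad a=1,\dots,n,$$

*and the following property. On $T$ independent queries from the D-optimal design, the unconstrained MLE exists and reverses all test items with probability at least $1-1/d-CT/d^2$.*

The proof is in Appendix D. At $T=\lceil d^{3/2}\rceil$ and $n=d^2$, the expected ranking loss tends to $1$ as $d\to\infty$, while the right side of (3) tends to $0$.

## 4 Matching Upper Bounds

Condition (1) controls sums over the pairs in a subset. We also need to control each pair separately, with the correct dependence on $K$.

**Lemma 8.** *For every D-optimal design, the quantities $h_{jk}=\|z_{jk}\|_{V^{-1}}^2$ satisfy*

$$\operatorname{avg}h_{jk}\le\frac{4d}K,\qquad\max_{j<k}h_{jk}\le2+\frac{36d}K.$$

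*Proof.* Averaging (1) over all $K$-subsets gives $\frac{K-1}2\operatorname{avg}h_{jk}\le d$. This proves the first bound.

For the second, change coordinates so that $V=I$, and take $S$ in the support of $\pi_*$. Since $\operatorname{tr}Q_S=d$, some $i\in S$ has $\|x_i-\bar x_S\|\le\sqrt{d/K}$. Let $m$ be the mean of $S\setminus\{i\}$. Replacing $i$ by any $l\notin S$ changes $\operatorname{tr}Q_S$ by

$$\tfrac{K-1}K\big(\|x_l-m\|^2-\|x_i-m\|^2\big).$$

By (1), this change is not positive. Hence

$$\|x_l-\bar x_S\|\le\|x_i-m\|+\|m-\bar x_S\|=\tfrac{K+1}{K-1}\|x_i-\bar x_S\|\le3\sqrt{d/K}.$$

So for any unit vector $y$ and any two items, inside or outside $S$,

$$(y^\top z_{jk})^2\le2\big(y^\top(x_j-\bar x_S)\big)^2+2\big(y^\top(x_k-\bar x_S)\big)^2\le2y^\top Q_Sy+36d/K.$$

Average over $S\sim\pi_*$ and maximize over $y$. ∎

### 4.1 Constrained MLE

**Theorem 9.** *If $T\ge Cd\log(KT)$, then on every instance the constrained MLE satisfies*

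$$\mathbb E\,\mathrm{Err}\le\frac{Cd^2}{KT},\qquad\mathbb E\max_{j<k}\big(z_{jk}^\top(\hat\theta-\theta_*)\big)^2\le\frac{Cd(d+K)}{KT}.$$

The proof is in Appendix B. Since $\mathrm{Err}\le16$ always, Theorems 4 and 9 determine the worst-case error of the method of [15] for these $T$. It is $\Theta(\min\{1,d^2/(KT)\})$.

For $K\le d$, Markov's inequality shows that, with probability $0.99$, all pairs with gap at least $Cd/\sqrt{KT}$ are ordered correctly. The gaps in Corollary 6 are thus as large as possible, up to a constant.

### 4.2 RepeatRidge: Repeated Queries with Bias Correction

To reach the lower bound for larger $B$, we must also avoid the bias in Proposition 7. We show each subset logarithmically many times and estimate its reward differences with negligible bias. Let $H_r=\sum_{i\le r}1/i$. The absolute constants $C_0,C_1$ are fixed in Appendix C.

> **Algorithm 1: RepeatRidge**
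>
> 1. Set $L=\lceil C_0\log(KT)\rceil$, $M=\lfloor T/L\rfloor$, and $\lambda=C_1^2d/B^2$.
> 2. Draw $S_1,\dots,S_M$ independently from $\pi_*$. Redraw all of them until $\sum_\ell Q_{S_\ell}\succeq MV/2$. This step uses no feedback.
> 3. Query each $S_\ell$ exactly $L$ times. For each pair $j<k$ in $S_\ell$, let $W$ be the number of rankings that place $j$ ahead of $k$, clipped to $[\lceil L/20\rceil,\,L-\lceil L/20\rceil]$. Set $y_{\ell jk}=H_W-H_{L-W}$.
> 4. Set $G=L\sum_\ell Q_{S_\ell}$, $\;A=G+\lambda I$, and $b=\frac LK\sum_\ell\sum_{j<k\in S_\ell}y_{\ell jk}z_{jk}$.
> 5. Return the point of $\{\|\theta\|\le B\}$ closest to $A^{-1}b$ in the norm $\|\cdot\|_A$.

**Theorem 10.** *Let $B\in[1,\infty]$, $T\ge Cd\log^2(KT)$, and $\gamma=\min\{1,K/d\}$. RepeatRidge is a design-based method of radius $B$, and*

$$\mathrm{Err}_{\max}\le\frac{Cd}{KT}\Big(1+\frac d{B^2}\Big).$$

*Every pair with gap $\Delta_{jk}>\frac CB\sqrt{d/(\gamma T)}$ is misordered with probability at most $C\exp[-c\gamma T\Delta_{jk}^2]$. In particular, for $B=\infty$,*

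$$\mathbb ER\le C\operatorname{avg}\,\exp\big[-c\gamma T\Delta_{jk}^2\big].$$

The proof is in Appendix C. The estimate $\hat\theta=0$ has error at most $4$, so Theorems 4 and 10 give the minimax rate stated in the abstract. For $K\le d$, the gap threshold is $Cd/(B\sqrt{KT})$, which matches Theorem 5.

Theorem 4 needs the restriction that the method ignores items outside the support. A method that knows all items can run RepeatRidge with $B=\infty$, and then project onto the unit ball in the norm that defines $\mathrm{Err}$. This does not increase the error, so it attains $O(d/(KT))$.

### 4.3 Optimality of the Exponent

The exponent in Theorem 10 is larger than that in (3) by a factor of order $\min\{K,d\}$. A standard two-point argument shows that its order cannot be improved.

**Proposition 11.** *Let $N\ge\max\{K,d+1\}$ and $0<\Delta\le N^{-3/2}$. Consider any adaptive algorithm that knows all features, queries $T$ arbitrary $K$-subsets, and outputs a permutation. On some instance with $N$ items and all gaps at least $\Delta/2$,*

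$$\mathbb ER\ge\frac1{2N^2}\exp\big[-5\gamma T\Delta^2\big].$$

*Proof.* Let $x_i=e_i$ for $i<d$, and $x_i=(1-i/N)e_d$ for $d\le i\le N$. Choose $\theta_*$ so that item $i$ has reward $(N-i)\Delta$. Then $\|\theta_*\|\le1$.

Some item $i<d$ has $\mathbb ET_i\le T\min\{1,K/(d-1)\}\le2\gamma T$. Lower the $i$-th coordinate of $\theta_*$ by $3\Delta/2$. This swaps items $i$ and $i+1$, changes no other reward, and leaves all gaps at least $\Delta/2$.

By (4), the two laws have divergence at most $5\gamma T\Delta^2$. So under one of them, this pair is misordered with probability at least $\frac14\exp[-5\gamma T\Delta^2]$. One pair contributes at least $2/N^2$ to $R$. ∎

## 5 Conclusions

We determined how far the statistical guarantees of [15] can be improved. Once $T\gtrsim d\log^2(KT)$, the worst-case prediction error of the constrained MLE is $\Theta(\min\{1,d^2/(KT)\})$, and no design-based estimator in the unit ball does better. The exponential ranking loss bound fails for this estimator when $d/K$ is large. It holds, with an optimal exponent, for an unbounded estimator with repeated queries.

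Several questions remain. First, Theorems 4 and 5 concern exact D-optimal designs. They leave the Frank-Wolfe results of [15] untouched, and do not cover approximate designs that give weight to the test items. Second, we do not know the exact worst-case error of the unconstrained MLE, especially for $K>2$. Finally, we have not optimized the constants or the logarithms in the conditions on $T$.

## References

[1] S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

[2] A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning: Implications to exp-concave empirical risk minimization. *JMLR*, 18, 2018.

[3] P. Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.

[4] B. Hajek, S. Oh, and J. Xu. Minimax-optimal inference from partial rankings. *NeurIPS*, 2014.

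[5] K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.

[6] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[7] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[8] J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. arXiv:2605.25592, 2026.

[9] J. Lee, S. Yi, and M. Oh. Preference-based reinforcement learning beyond pairwise comparisons: Benefits of multiple options. *NeurIPS*, 2025.

[10] Y. Li and H. Xu. Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326, 2026.

[11] B. Mason, K.-S. Jun, and L. Jain. An experimental design approach for regret minimization in logistic bandits. *AAAI*, 2022.

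[12] S. Mukherjee, A. Lalitha, K. Kalantari, A. Deshmukh, G. Liu, Y. Ma, and B. Kveton. Optimal design for human preference elicitation. *NeurIPS*, 2024.

[13] S. Negahban, S. Oh, K. K. Thekumparampil, and J. Xu. Learning from comparisons and choices. *JMLR*, 19, 2018.

[14] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[15] K. K. Thekumparampil, G. Hiranandani, K. Kalantari, S. Sabach, and B. Kveton. Comparing few to rank many: Active human preference learning using randomized Frank-Wolfe. arXiv:2412.19396, version of December 2024.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[17] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29, 2023.

[18] B. Zhu, J. Jiao, and M. I. Jordan. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023.

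## A Related Work

Zhu et al. [18] bound the error of the constrained PL estimator in the norm induced by the data. Mukherjee et al. [12] combine this with a D-optimal design over fixed lists. Their published ranking loss bound has terms $\exp[-\Delta^2T/(CK^4d)+d]$, which is consistent with Corollary 6.

Gains from larger $K$ are known without features [4], in low-rank models [13], and for adaptive policy learning [9]. Our proof of Theorem 9 follows the expected-Hessian approach of [4]. Lee and Oh [8] study optimal designs for choice feedback, and Li and Xu [10] give error bounds, including lower bounds, for pairwise models with features. Our focus is the additional cost of bounding the estimate.

Other failures of common estimators are known. Constrained least squares can be suboptimal in misspecified random-design regression [17]. Extrapolation from an optimal design can amplify misspecification by $\sqrt d$ [7]. Averaging constrained MLEs across heterogeneous users can give a wrong ranking [1]. Our model is well specified and has one parameter vector. Theorems 4 and 5 also apply to every design-based method, whatever loss it minimizes.

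Several of our tools are standard. Lemma 3 bounds a correlation by a change of measure, in the spirit of [14]. Harmonic numbers are used to remove the bias of logarithms in entropy estimation [3]. Splitting a ranking into disjoint comparisons is a familiar device in rank breaking [13].

## B Proof of Theorem 9

We use the matrix Chernoff inequality [16]. If $Z_\ell$ are independent positive semidefinite $d\times d$ matrices with $\|Z_\ell\|\le\rho$ and $\sum_\ell\mathbb EZ_\ell\succeq\mu I$, then

$$\mathbb P\Big(\sum_\ell Z_\ell\not\succeq\tfrac\mu2I\Big)\le d\,e^{-\mu/(8\rho)}. \tag{7}$$

**Curvature.** Let $\mathcal L$ be the negative log-likelihood. The Hessian contributed by one ranking is a sum over its stages. Each stage contributes $\sum_{j<k}p_jp_kz_{jk}z_{jk}^\top$, summed over the remaining items, where $p_j$ are their choice probabilities. On the unit ball, $p_j\ge e^{-2}/K$.

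Let $r_{\ell jk}$ be the smaller of the positions of $j$ and $k$ in ranking $\ell$. Both items remain for exactly $r_{\ell jk}$ stages. Hence, everywhere on the unit ball,

$$\nabla^2\mathcal L\succeq e^{-4}\sum_\ell Y_\ell,\qquad Y_\ell=\frac1{K^2}\sum_{j<k\in S_\ell}r_{\ell jk}z_{jk}z_{jk}^\top\preceq Q_{S_\ell}.$$

Any third item precedes both $j$ and $k$ with probability at least $e^{-2}/3$. So

$$\mathbb E[r_{\ell jk}\mid S_\ell]\ge1+(K-2)e^{-2}/3\ge e^{-2}K/3,$$

and therefore $\mathbb EY_\ell\succeq e^{-2}V/3$.

By (1), the matrices $V^{-1/2}Y_\ell V^{-1/2}$ have norm at most $d$. By (7), the event $E$ that $\nabla^2\mathcal L\succeq cTV$ on the unit ball fails with probability at most $de^{-cT/d}\le1/(KT)$.

**Score.** Centering the features does not change the law of a ranking. With centered features, the score of the clocks is $\sum_{j\in S}(x_j-\bar x_S)(1-\tau_j)$, where $\tau_j$ are independent unit exponentials. It has mean zero and covariance $Q_S$.

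The score of the ranking is the conditional expectation of this vector given the ranking. So it has mean zero and covariance at most $Q_S$. Hence $g=\nabla\mathcal L(\theta_*)$ satisfies $\mathbb E\|g\|_{V^{-1}}^2\le Td$.

**Error.** On $E$, the inequality $\mathcal L(\hat\theta)\le\mathcal L(\theta_*)$ gives $\|\hat\theta-\theta_*\|_V\le C\|g\|_{V^{-1}}/T$. Thus

$$\big(z_{jk}^\top(\hat\theta-\theta_*)\big)^2\le C\,h_{jk}\,\|g\|_{V^{-1}}^2/T^2\quad\text{for all pairs.}$$

Outside $E$, the left side is at most $16$. Take the average or the maximum over pairs, take expectations, and apply Lemma 8. ∎

## C Proof of Theorem 10

By (1) and (7), each draw in Step 2 succeeds with probability at least $1-de^{-M/(8d)}\ge1/2$. We condition on the accepted subsets. Since $LM\ge T/2$, we have $G\succeq TV/4$.

### C.1 One Pair

The unclipped count $W$ is binomial with parameters $L$ and $p$. Here $\log\frac p{1-p}=z_{jk}^\top\theta_*\in[-2,2]$, so $p\in[0.11,0.89]$. From $H_W=\int_0^1\frac{1-t^W}{1-t}\,dt$ we get $\mathbb EH_W=\sum_{r=1}^L\frac{1-(1-p)^r}r$. Therefore

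$$\mathbb E[H_W-H_{L-W}]=\sum_{r=1}^L\frac{p^r-(1-p)^r}r=\log\frac p{1-p}+O(e^{-cL}).$$

Clipping occurs with probability $O(e^{-cL})$ and changes the statistic by at most $2H_L$. For large enough $C_0$, it follows that

$$|\mathbb Ey_{\ell jk}-z_{jk}^\top\theta_*|\le1/(KT).$$

Changing one ranking changes $y_{\ell jk}$ by at most $40/L$. The bounded differences inequality gives

$$\mathbb E\exp[t(y_{\ell jk}-\mathbb Ey_{\ell jk})]\le e^{200t^2/L}.$$

### C.2 All Pairs

Let $\xi=G^{-1/2}(b-G\theta_*)$. For a unit vector $v$,

$$v^\top\xi=\sum_{\ell,\,j<k}\omega_{\ell jk}\big(y_{\ell jk}-z_{jk}^\top\theta_*\big),\qquad\omega_{\ell jk}=\tfrac LKv^\top G^{-1/2}z_{jk},\qquad\sum\omega_{\ell jk}^2=\tfrac LK.$$

There are at most $MK^2$ terms. By the Cauchy-Schwarz inequality, $|\mathbb Ev^\top\xi|\le\sqrt{LMK}/(KT)\le1$.

Number the items of each subset from $1$ to $K$, and color a pair by the sum of its numbers modulo $K$. Pairs of the same color in one subset are disjoint. Their statistics depend on disjoint sets of clocks, so all statistics of one color are independent. Hölder's inequality over the $K$ colors gives

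$$\mathbb E\exp[t(v^\top\xi-\mathbb Ev^\top\xi)]\le\exp\Big[\frac{200Kt^2}L\sum\omega_{\ell jk}^2\Big]=e^{200t^2}.$$

Hence $\mathbb P(|v^\top\xi|>t)\le Ce^{-ct^2}$. A union bound over a $\frac12$-net of the sphere, of size at most $5^d$, gives an absolute constant $C_1$ such that

$$\mathbb P(\|\xi\|>t)\le e^{-ct^2}\qquad\text{for all }t\ge C_1\sqrt d.$$

In particular, $\zeta=\|\xi\|\,\mathbf 1\{\|\xi\|>C_1\sqrt d\}$ satisfies $\mathbb P(\zeta>t)\le e^{-ct^2}$ for all $t\ge0$.

### C.3 Ridge Step and Projection

Let $\theta_\lambda=A^{-1}b$, so that $\theta_\lambda-\theta_*=A^{-1}(G^{1/2}\xi-\lambda\theta_*)$. For each $z$, there is a deterministic unit vector $v_z$ such that

$$|z^\top(\theta_\lambda-\theta_*)|\le\|z\|_{G^{-1}}\big(|v_z^\top\xi|+\sqrt\lambda\big).$$

Also, $\|\theta_\lambda-\theta_*\|_A\le\|\xi\|+\sqrt\lambda$.

We claim that $\|\hat\theta-\theta_\lambda\|_A\le3\sqrt\lambda+\zeta$. This is trivial for $B=\infty$, so let $B<\infty$. Since $\theta_*$ is feasible, the left side is at most $\|\xi\|+\sqrt\lambda$. This proves the claim when $\|\xi\|>C_1\sqrt d$. It also proves it when $B<2$, because then $C_1\sqrt d\le2\sqrt\lambda$.

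In the remaining case, $B\ge2$ and $\|\xi\|\le C_1\sqrt d$. Using $\|A^{-1}G\|\le1$ and $\|A^{-1}G^{1/2}\|\le1/(2\sqrt\lambda)$, we get $\|\theta_\lambda\|\le1+B/2\le B$. Thus $\hat\theta=\theta_\lambda$, and the claim holds.

Combining these bounds with $G\succeq TV/4$ gives, for every pair,

$$|z_{jk}^\top(\hat\theta-\theta_*)|\le2\sqrt{h_{jk}/T}\,\Big(\frac{4C_1\sqrt d}B+\eta_{jk}\Big),\qquad\mathbb P(\eta_{jk}>t)\le Ce^{-ct^2}, \tag{8}$$

where $\eta_{jk}=|v_{z_{jk}}^\top\xi|+\zeta$. Squaring, taking expectations, and using $\operatorname{avg}h_{jk}\le4d/K$ proves the bound on $\mathrm{Err}_{\max}$.

A pair can be misordered only if the left side of (8) is at least $\Delta_{jk}$. Lemma 8 gives $h_{jk}\le38/\gamma$. For gaps above the stated threshold, misordering therefore requires $\eta_{jk}\ge c\Delta_{jk}\sqrt{\gamma T}$. This proves the remaining claims. ∎

## D Proof of Proposition 7

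**Instance.** Let $m=T/d$ and $\eta=\frac1{100}\min\{1/m,\,1/\sqrt d\}$. Define $\alpha,v\in\mathbb R^d$ by

$$(\alpha_i,v_i)=\Big(\frac14,\ \frac{2+\eta}{2\sqrt d}\Big)\ \text{ for }i\le d/2,\qquad(\alpha_i,v_i)=\Big(\frac12,\ -\frac1{2\sqrt d}\Big)\ \text{ for }i>d/2.$$

Then $\|v\|^2\le2$ and $\alpha^\top v=\eta\sqrt d/16$. Use the construction of Section 3.1 with

$$\theta_*=\alpha/\|\alpha\|,\qquad X=\|\alpha\|\theta_*\theta_*^\top+\tfrac12(I-\theta_*\theta_*^\top),\qquad w=Xv.$$

Since $\|Xy\|^2\le(\alpha^\top y)^2+\|y\|^2/4$, all items lie in the unit ball. The item $Xe_i$ has reward $\alpha_i$, and $w^\top\theta_*=\alpha^\top v$. This gives the stated test rewards.

**Estimate.** By Lemma 2, each query is a uniformly random pair $\{Xe_i,-Xe_i\}$. Let $m_i$ count the queries of pair $i$. With probability at least $1-1/(2d)$, all $m_i$ lie in $[0.99m,1.01m]$. We condition on such counts.

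The frequencies $\hat p_i$ with which $Xe_i$ wins are independent, with means $p_i=1/(1+e^{-2\alpha_i})$. Let $y_i$ be the logit of $\hat p_i$ after clipping $\hat p_i$ to $[0.1,0.9]$. With probability at least $1-1/(2d)$, no clipping occurs. The likelihood then has a unique maximizer, given by $(Xe_i)^\top\hat\theta=y_i/2$. In that case $w^\top\hat\theta$ equals

$$Y=\tfrac12\sum_iv_iy_i .$$

**Bias.** The logit has second derivative $(2p-1)/(p^2(1-p)^2)$ and a bounded third derivative on $[0.1,0.9]$. Also, $\mathbb E|\hat p_i-p_i|^3=O(m^{-3/2})$, and clipping has probability $O(e^{-cm})$. Taylor's theorem gives

$$\mathbb Ey_i=2\alpha_i+\frac{\sinh(2\alpha_i)}{m_i}+O(m^{-3/2}),\qquad\operatorname{Var}y_i=O(1/m).$$

Since $m\ge C\log d$ is large,

$$\mathbb EY\le\frac{\sqrt d}m\left[\frac1{1600}+\frac18\Big(\frac{2.01\sinh\frac12}{0.99}-\frac{\sinh1}{1.01}\Big)+O(m^{-1/2})\right]\le-\frac{\sqrt d}{100\,m}.$$

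Moreover, $\operatorname{Var}Y=O(1/m)$. Chebyshev's inequality gives $\mathbb P(Y\ge0)\le Cm/d=CT/d^2$. Outside the three exceptional events, $w^\top\hat\theta<0<w^\top\theta_*$, so all test items are reversed. ∎
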